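\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsfonts,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\title{A Short Dynamic Programming Analysis of\\ A Countable-Innovation Dual Control Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the main results of Wang, Li, and Hjalmarsson on a discounted dual control problem with countably supported innovations. The assumptions are theirs: the control space is closed, and the stage cost is a positive definite quadratic tracking term plus a nonnegative lower semicontinuous penalty of at most quadratic growth, where the tracked control law is continuous and grows at most linearly. One chain of inequalities, built around a lower semicontinuous envelope, yields Bellman's equation, lower semicontinuity of the optimal cost, and an optimal stationary policy. It uses neither a fixed point theorem nor convergence of value iteration. One inequality for a scalar Lyapunov function then yields weighted sup-norm convergence of both classical and optimistic policy iteration when the errors tend to zero. Uniqueness in the weighted space and convergence of value iteration follow from contraction.
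\end{abstract}

\section{Introduction}
\label{sec:intro}

In dual control, the same input must serve to regulate a system and to learn about it. A basic instance is the regression model
\begin{equation}
y_k=u_k'\theta+e_k,
\label{eq:io}
\end{equation}
with input $u_k$, output $y_k$, Gaussian noise $e_k$, and a Gaussian prior on $\theta\in\Re^n$ (a prime indicates the transpose). The state of the associated dynamic programming (DP) problem consists of the posterior mean and covariance of $\theta$. Wang, Li, and Hjalmarsson~\cite{WLH26} study a surrogate of this problem in which the standardized innovation takes countably many values. Their main result \cite[Prop.~4.1]{WLH26} says that, under growth and continuity conditions, the optimal cost $J^*$ is lower semicontinuous, is the only solution of Bellman's equation $J=TJ$ among nonnegative functions of finite weighted sup-norm, and is attained by a stationary policy. From it they derive convergence of value iteration (VI), policy iteration (PI), and optimistic PI when the errors vanish. Our purpose is to prove these results more simply, with the same assumptions.

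The first task is to establish the properties of $J^*$. The proof in \cite{WLH26} shows by induction that the VI iterates are lower semicontinuous and that certain level sets are compact. It then appeals to a theorem of Bertsekas~\cite{Ber77} for the convergence of VI to $J^*$ and for an optimal policy, and compares the limit with the fixed point supplied by Banach's theorem. The Borel-space theory of Feinberg, Kasyanov, and Zadoianchuk \cite[Theorem~4.1]{FKZ12} is also built on VI. The shortest earlier route known to us is the standard contraction argument; see \cite[Section~8.5]{HL99}, and \cite[Theorem~3.3]{PSY26} for a recent abstract form. There one shows that a class of semicontinuous functions is complete, that $T$ preserves this class, and that minima are attained. One then constructs a fixed point and verifies that it equals $J^*$.

We work with $J^*$ from the start. Let $\underline J$ be the lower semicontinuous envelope of $TJ^*$. By extracting one convergent subsequence of controls at each state, we obtain a policy $\mu^*$ such that
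\begin{equation}
J^*\le J_{\mu^*}\le \underline J\le TJ^*\le J^*.
\label{eq:chain}
\end{equation}
Thus all these functions coincide, which gives optimality of $\mu^*$, lower semicontinuity, and Bellman's equation together. No invariant class of semicontinuous functions, completeness property, or fixed point construction is needed.

The technique of taking a lower limit and applying Fatou's lemma to get an optimality inequality comes from average-cost theory \cite{Sch93,FKZ12}, and our compactness step is the one ordinarily used to show that minimization preserves lower semicontinuity; cf.\ \cite[Lemma~3.4]{FKZ12}. The closest use of an envelope that we know is by Vega-Amaya and Luque-V\'asquez \cite[Lemma~4.1]{VL23}. With the optimality theory already in hand, they show that the envelope of the cost of a policy dominates the cost of an improved policy. Here the envelope is used to prove the optimality theory itself.

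The second task is the analysis of optimistic PI, whose iteration map need not be a contraction in any norm \cite[Prop.~1]{SGGG12}. Error bounds for this method are given in \cite{TS10,SGGG12,CR13} and \cite[Section~2.5]{Ber22}. The approach of \cite{TS10,SGGG12,Ber22} propagates one-sided bounds on the Bellman residual and on the error through coupled recursions, and the proof in \cite{WLH26} similarly involves four auxiliary sequences. We use the same one-step estimates, but add them before iterating. With the right coefficient, the number of evaluation steps cancels and a single recursion remains, which also covers classical PI. A combination of value errors with the positive part of the residual is also used by Chen~\cite[Section~6]{Che26} in the study of Monte Carlo optimistic PI.

In summary, under the assumptions of \cite{WLH26} (Assumptions~\ref{ass:growth} and~\ref{ass:cont} below), we provide the following.
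\begin{itemize}
\item A proof of all parts of \cite[Prop.~4.1]{WLH26} by means of Eq.~\eqref{eq:chain}. Its only analytical tools are the Bolzano--Weierstrass theorem and Fatou's lemma for series.
\item A proof of the three convergence propositions of \cite[Section~5]{WLH26}, in which both forms of PI follow from one inequality. The descent condition imposed there on classical PI is not needed.
\end{itemize}
The model, the weight function and its preservation identity, and the notion of a proper policy are taken from \cite{WLH26}. We prove every fact about them that we use.

Section~\ref{sec:problem} states the problem, and Section~\ref{sec:weight} collects the elementary properties of the Bellman operators. The main result is proved in Section~\ref{sec:bellman}, and the algorithms are treated in Section~\ref{sec:algo}. Section~\ref{sec:conclusion} comments on the scope of the arguments.

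\section{Problem Formulation}
\label{sec:problem}

Let $S^n_+$ be the cone of positive semidefinite $n$ by $n$ matrices. The states are the pairs $x=(m,P)$ in $X=\Re^n\times S^n_+$, which carries the Euclidean metric, and the controls lie in a nonempty set $U\subset\Re^n$. The system is $x_{k+1}=f(x_k,u_k,w_k)$, where
\begin{equation}
f(x,u,w)=(m+qw,\;P-qq'),\qquad q=\frac{Pu}{\sqrt{\sigma^2+u'Pu}},
\label{eq:f}
\end{equation}
and $\sigma>0$. The innovations $w_k$ are independent copies of a scalar random variable $w$ with countable support, mean $0$, and variance $1$. (With a standard Gaussian $w$, Eq.~\eqref{eq:f} would be the Bayesian update for the model \eqref{eq:io}.) The Cauchy--Schwarz inequality shows that $P-qq'\in S^n_+$. For each $w$, the function $f$ is continuous in $(x,u)$.

The cost per stage is
\begin{equation}
g(x,u)=\big(u-\nu(x)\big)'R\big(u-\nu(x)\big)+\psi(x),
\label{eq:g}
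\end{equation}
with $R$ positive definite, $\nu:X\mapsto\Re^n$, and $\psi:X\mapsto[0,\infty)$. A policy is a sequence $\pi=\{\mu_0,\mu_1,\dots\}$ of arbitrary functions from $X$ to $U$. Given $\alpha\in(0,1)$, we set
$$
J_\pi(x_0)=\sum_{k=0}^\infty\alpha^kE\big\{g\big(x_k,\mu_k(x_k)\big)\big\},\qquad J^*(x)=\inf_\pi J_\pi(x).
$$
For fixed $x_0$ and $\pi$, each $x_k$ has countably many possible values. Hence these expectations are series of nonnegative terms, and no measurability is required. We identify a function $\mu:X\mapsto U$ with the \emph{stationary} policy $\{\mu,\mu,\dots\}$, and call $\pi$ \emph{optimal} if $J_\pi=J^*$.

Growth is measured against the weight
$$
v(x)=1+\|m\|^2+\operatorname{tr}(P).
$$

\begin{assumption}
\label{ass:growth}
For some positive scalars $c_\nu$ and $c_\psi$, the bounds $\|\nu(x)\|^2\le c_\nu v(x)$ and $\psi(x)\le c_\psi v(x)$ hold throughout $X$.
\end{assumption}

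\section{Bellman Operators and the Weighted Space}
\label{sec:weight}

This section contains the preliminaries. Relations between functions are understood pointwise.

\subsection{Bellman Operators}

For $J:X\mapsto[0,\infty]$, define
\begin{gather*}
H(x,u,J)=g(x,u)+\alpha E\big\{J\big(f(x,u,w)\big)\big\},\\
(T_\mu J)(x)=H\big(x,\mu(x),J\big),\qquad (TJ)(x)=\inf_{u\in U}H(x,u,J).
\end{gather*}
All three expressions are nondecreasing in $J$, and $TJ\le T_\mu J$. Conditioning on $w_0$ and rearranging nonnegative series, we see that the $N$-stage cost of $\mu$ is $T_\mu^N0$, where $0$ is the zero function, and that
\begin{equation}
J_\mu=\lim_{N\to\infty}T_\mu^N0,\qquad J_{\{\mu_0,\mu_1,\dots\}}=T_{\mu_0}J_{\{\mu_1,\mu_2,\dots\}}.
\label{eq:basic}
\end{equation}
In particular, $J_\mu=T_\mu J_\mu$.

\subsection{Contraction and Proper Policies}

Let $\|J\|_v=\sup_{x\in X}|J(x)|/v(x)$, and let $\mathcal B_+(X)$ consist of the functions $J\ge0$ with $\|J\|_v<\infty$. A stationary policy $\mu$ is \emph{proper} if its stage cost $T_\mu0=g(\cdot,\mu(\cdot))$ lies in $\mathcal B_+(X)$. For $J,\tilde J\in\mathcal B_+(X)$, we use the one-sided distance
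$$
d(J,\tilde J)=\min\{c\ge0\mid J\le\tilde J+cv\}.
$$
It obeys the triangle inequality, and $\|J-\tilde J\|_v=\max\{d(J,\tilde J),d(\tilde J,J)\}$. The next proposition combines the weight identity of \cite{WLH26} with the classical contraction argument of \cite{Bla65,Wes77}.

\begin{proposition}
\label{prop:basic}
Under Assumption~\ref{ass:growth}, the following hold.
\begin{itemize}
\item[(a)] Let $F=T$, or $F=T_\mu$ with $\mu$ proper. Then $F$ maps $\mathcal B_+(X)$ into itself and
\begin{equation}
d(FJ,F\tilde J)\le\alpha\, d(J,\tilde J),\qquad\forall J,\tilde J\in\mathcal B_+(X).
\label{eq:contr}
\end{equation}
Consequently, $\|FJ-F\tilde J\|_v\le\alpha\|J-\tilde J\|_v$.
\item[(b)] We have $J_\mu\in\mathcal B_+(X)$ exactly when $\mu$ is proper. Moreover, $J^*\in\mathcal B_+(X)$.
\end{itemize}
\end{proposition}

\begin{proof}
Since $E\{\|m+qw\|^2\}=\|m\|^2+\|q\|^2$ and $\operatorname{tr}(P-qq')=\operatorname{tr}(P)-\|q\|^2$, we have $E\{v(f(x,u,w))\}=v(x)$. Hence, for $c\geq0$,
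\begin{equation}
J\le\tilde J+cv\quad\text{implies}\quad H(x,u,J)\le H(x,u,\tilde J)+\alpha cv(x).
\label{eq:shift}
\end{equation}
Also, any constant policy $\bar\mu\equiv\bar u\in U$ is proper, since $g(x,\bar u)\le(2\lambda\|\bar u\|^2+2\lambda c_\nu+c_\psi)v(x)$, where $\lambda$ is the largest eigenvalue of $R$.

(a) Taking $\tilde J=0$ in Eq.~\eqref{eq:shift} gives $T_\mu J\le T_\mu0+\alpha\|J\|_vv$. Together with $TJ\le T_{\bar\mu}J$, this shows that $F$ preserves $\mathcal B_+(X)$. To get Eq.~\eqref{eq:contr}, set $u=\mu(x)$ or take the infimum over $u$ in Eq.~\eqref{eq:shift}.

(b) If $T_\mu0\le cv$, the bound in (a) gives $T_\mu^N0\le cv/(1-\alpha)$ by induction on $N$, so $J_\mu\in\mathcal B_+(X)$. The converse holds because $T_\mu0\le J_\mu$. Finally, $0\le J^*\le J_{\bar\mu}$.
\end{proof}

\section{Bellman's Equation and Optimal Stationary Policies}
\label{sec:bellman}

We now add the continuity conditions of \cite{WLH26} and prove the main result of that paper.

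\begin{assumption}
\label{ass:cont}
The set $U$ is closed, $\nu$ is continuous, and $\psi$ is lower semicontinuous.
\end{assumption}

\begin{proposition}
\label{prop:main}
Under Assumptions~\ref{ass:growth} and~\ref{ass:cont}, the following hold.
\begin{itemize}
\item[(a)] $J^*$ lies in $\mathcal B_+(X)$ and satisfies $J^*=TJ^*$, and $T$ has no other fixed point in $\mathcal B_+(X)$.
\item[(b)] $J^*$ is lower semicontinuous.
\item[(c)] Some stationary policy is optimal, and all optimal stationary policies are proper.
\end{itemize}
\end{proposition}

The idea is as follows. We do not yet know that the infimum in $(TJ^*)(x)$ is attained. We therefore let the state vary as well, and take as $\mu^*(x)$ a limit of nearly minimizing controls at the most favorable states near $x$.

\begin{proof}
By Eq.~\eqref{eq:basic}, every policy $\pi=\{\mu_0,\mu_1,\dots\}$ satisfies $J_\pi\ge T_{\mu_0}J^*\ge TJ^*$. Hence $TJ^*\le J^*$, and $J^*\in\mathcal B_+(X)$ by Prop.~\ref{prop:basic}(b). Let
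$$
\underline J(x)=\lim_{r\downarrow0}\ \inf\big\{(TJ^*)(y)\ \big|\ y\in X,\ \|y-x\|<r\big\}
$$
be the lower semicontinuous envelope of $TJ^*$. It is lower semicontinuous, and $0\le\underline J\le TJ^*\le J^*$.

Fix $x\in X$. By the definitions of $\underline J$ and $T$, there are states $x_j\to x$ (possibly equal to $x$) and controls $u_j\in U$ with
$$
H(x_j,u_j,J^*)\to\underline J(x)<\infty .
$$
Then $\{g(x_j,u_j)\}$ is bounded. Since $R$ is positive definite and $\nu(x_j)\to\nu(x)$, Eq.~\eqref{eq:g} shows that $\{u_j\}$ is bounded. After passing to a subsequence, $u_j$ converges to a point of the closed set $U$, which we call $\mu^*(x)$. The functions $g$ and $\underline J(f(\cdot,\cdot,w))$ are nonnegative and lower semicontinuous on $X\times U$, so Fatou's lemma gives
$$
H\big(x,\mu^*(x),\underline J\big)\le\liminf_{j\to\infty}H(x_j,u_j,\underline J)\le\lim_{j\to\infty}H(x_j,u_j,J^*)=\underline J(x).
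$$

We have thus defined a stationary policy with $T_{\mu^*}\underline J\le\underline J$. By monotonicity, $T_{\mu^*}^N0\le T_{\mu^*}^N\underline J\le\underline J$ for all $N$, and letting $N\to\infty$ we obtain
$$
J^*\le J_{\mu^*}\le\underline J\le TJ^*\le J^*.
$$
Equality holds throughout, so $\mu^*$ is optimal, $J^*$ is lower semicontinuous, and $J^*=TJ^*$.

If $J=TJ$ with $J\in\mathcal B_+(X)$, then $\|J-J^*\|_v\le\alpha\|J-J^*\|_v$ by Prop.~\ref{prop:basic}(a), so $J=J^*$. If $\mu$ is optimal, then $T_\mu0\le J_\mu=J^*$, so $\mu$ is proper.
\end{proof}

\section{Convergence of Value and Policy Iteration}
\label{sec:algo}

Throughout this section, $\{\epsilon_k\}$ is a sequence of nonnegative error tolerances. Each algorithm will be reduced to the following fact about nonnegative scalars:
\begin{equation}
a_{k+1}\le\alpha a_k+b_k\ \ \forall k\quad\text{and}\quad b_k\to0\qquad\text{imply}\qquad a_k\to0.
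\label{eq:scalar}
\end{equation}
Indeed, $a_k\le\alpha^{k-K}a_K+\sup_{j\ge K}b_j/(1-\alpha)$ for $k\ge K$, and we let first $k$ and then $K$ tend to infinity.

\subsection{Value Iteration}

\begin{proposition}[Convergence of VI]
\label{prop:vi}
Under Assumptions~\ref{ass:growth} and~\ref{ass:cont}, let $\{J_k\}\subset\mathcal B_+(X)$ satisfy $\|J_{k+1}-TJ_k\|_v\le\epsilon_k$ for all $k$. If $\epsilon_k\to0$, then $\|J_k-J^*\|_v\to0$. If $\epsilon_k\equiv0$, then $\|J_k-J^*\|_v\le\alpha^k\|J_0-J^*\|_v$.
\end{proposition}

\begin{proof}
Since $J^*=TJ^*$, Prop.~\ref{prop:basic}(a) gives $\|J_{k+1}-J^*\|_v\le\alpha\|J_k-J^*\|_v+\epsilon_k$. The first claim follows from Eq.~\eqref{eq:scalar}, and the second by induction.
\end{proof}

\subsection{A Lyapunov Function for Policy Iteration}

For the two PI methods, we measure the error of $J\in\mathcal B_+(X)$ by
$$
\Phi(J)=d(J,J^*)+\frac{d(TJ,J)}{1-\alpha}.
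$$
Part (a) of the next lemma is a classical residual bound; cf.\ \cite{Mac66} and \cite[Prop.~2.1.4]{Ber22}. Part (b) rests on a cancellation: each additional evaluation step raises our bound on the first term of $\Phi$ by exactly the amount by which it lowers our bound on the second.

\begin{lemma}[One-Step Bound]
\label{lem:step}
Under Assumptions~\ref{ass:growth} and~\ref{ass:cont}, let $J\in\mathcal B_+(X)$.
\begin{itemize}
\item[(a)] We have $\|J-J^*\|_v\le\Phi(J)$.
\item[(b)] Suppose that $T_\mu J\le TJ+\epsilon v$ with $\epsilon\ge0$. Then $\mu$ is proper. If $J^+=T_\mu^\ell J$ for some $\ell\ge1$, or $J^+=J_\mu$, then $J^+\in\mathcal B_+(X)$ and
\begin{equation}
\Phi(J^+)\le\alpha\Phi(J)+\frac{\epsilon}{1-\alpha}.
\label{eq:step}
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
(a) We have $d(J^*,J)\le d(TJ^*,TJ)+d(TJ,J)\le\alpha d(J^*,J)+d(TJ,J)$. Thus $d(J^*,J)$ is at most the second term of $\Phi(J)$, while $d(J,J^*)$ is the first.

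(b) The policy is proper because $T_\mu0\le T_\mu J\le TJ+\epsilon v$, so $J^+\in\mathcal B_+(X)$ by Prop.~\ref{prop:basic}. Put $r=d(TJ,J)+\epsilon$. By the hypothesis and Eq.~\eqref{eq:contr},
$$
d(T_\mu J,J^*)\le\epsilon+\alpha d(J,J^*),\qquad d(T_\mu^{i+1}J,T_\mu^iJ)\le\alpha^ir,\quad i=0,1,\dots.
$$
For $J^+=T_\mu^\ell J$, the triangle inequality and the relation $TJ^+\le T_\mu J^+$ give, respectively,
$$
d(J^+,J^*)\le\epsilon+\alpha d(J,J^*)+\sum_{i=1}^{\ell-1}\alpha^ir,\qquad
\frac{d(TJ^+,J^+)}{1-\alpha}\le\frac{\alpha^\ell r}{1-\alpha}=\sum_{i=\ell}^\infty\alpha^ir.
$$
Adding the two bounds, we get
$$
\Phi(J^+)\le\epsilon+\alpha d(J,J^*)+\frac{\alpha r}{1-\alpha}=\alpha\Phi(J)+\frac{\epsilon}{1-\alpha}.
$$
For $J^+=J_\mu$, we have $TJ_\mu\le T_\mu J_\mu=J_\mu$, and therefore
$$
\Phi(J_\mu)=d(J_\mu,J^*)\le d(T_\mu^\ell J_\mu,T_\mu^\ell J)+d(T_\mu^\ell J,J^*)\le\alpha^\ell d(J_\mu,J)+\Phi(T_\mu^\ell J).
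$$
Applying the case just proved and letting $\ell\to\infty$ gives Eq.~\eqref{eq:step}.
\end{proof}

\subsection{Classical Policy Iteration}

Given a proper policy $\mu^k$, the PI method computes $J_{\mu^k}$, which by Prop.~\ref{prop:basic} is the only fixed point of $T_{\mu^k}$ in $\mathcal B_+(X)$. It then selects any $\mu^{k+1}$ with
\begin{equation}
T_{\mu^{k+1}}J_{\mu^k}\le TJ_{\mu^k}+\epsilon_kv.
\label{eq:pi}
\end{equation}
The algorithm of \cite{WLH26} requires in addition that $T_{\mu^{k+1}}J_{\mu^k}\le J_{\mu^k}$, so it is a special case.

\begin{proposition}[Convergence of PI]
\label{prop:pi}
Under Assumptions~\ref{ass:growth} and~\ref{ass:cont}, let $\mu^0$ be proper and let $\{\mu^k\}$ satisfy Eq.~\eqref{eq:pi}. Then every $\mu^k$ is proper. If $\epsilon_k\to0$, then $\|J_{\mu^k}-J^*\|_v\to0$.
\end{proposition}

\begin{proof}
We have $J_{\mu^0}\in\mathcal B_+(X)$ by Prop.~\ref{prop:basic}(b). By induction, Lemma~\ref{lem:step}(b) shows that each $\mu^{k+1}$ is proper and that $\Phi(J_{\mu^{k+1}})\le\alpha\Phi(J_{\mu^k})+\epsilon_k/(1-\alpha)$. Now use Eq.~\eqref{eq:scalar} and Lemma~\ref{lem:step}(a).
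\end{proof}

\subsection{Optimistic Policy Iteration}

Optimistic PI replaces exact evaluation by $\ell_k$ applications of $T_{\mu^k}$, where the $\ell_k$ are arbitrary positive integers:
\begin{equation}
T_{\mu^k}J_k\le TJ_k+\epsilon_kv,\qquad J_{k+1}=T_{\mu^k}^{\ell_k}J_k.
\label{eq:opi}
\end{equation}

\begin{proposition}[Convergence of Optimistic PI]
\label{prop:opi}
Under Assumptions~\ref{ass:growth} and~\ref{ass:cont}, let $J_0\in\mathcal B_+(X)$ and let $\{(J_k,\mu^k)\}$ satisfy Eq.~\eqref{eq:opi}. Then every $\mu^k$ is proper and every $J_k$ lies in $\mathcal B_+(X)$. If $\epsilon_k\to0$, then $\|J_k-J^*\|_v\to0$ and $\|J_{\mu^k}-J^*\|_v\to0$.
\end{proposition}

\begin{proof}
By induction, Lemma~\ref{lem:step}(b) shows that $\mu^k$ is proper, that $J_{k+1}\in\mathcal B_+(X)$, and that
$$
\max\big\{\Phi(J_{k+1}),\,\Phi(J_{\mu^k})\big\}\le\alpha\Phi(J_k)+\frac{\epsilon_k}{1-\alpha}.
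$$
If $\epsilon_k\to0$, Eq.~\eqref{eq:scalar} gives $\Phi(J_k)\to0$, and hence also $\Phi(J_{\mu^k})\to0$. Lemma~\ref{lem:step}(a) completes the proof.
\end{proof}

\section{Concluding Remarks}
\label{sec:conclusion}

We have derived the optimality and convergence results of \cite{WLH26}, under their original assumptions, from the chain \eqref{eq:chain} and the inequality \eqref{eq:step}. The derivation also separates the roles of the assumptions. The chain uses the growth condition only through the finiteness of $J^*$. Contraction enters afterwards, for uniqueness and for the algorithms.

It is noted in \cite{WLH26} that the convergence results carry over to the abstract contractive models of \cite[Chapter~2]{Ber22}, and our proofs do as well. In those models, $T=\inf_\mu T_\mu$ and all the $T_\mu$ are monotone contractions of modulus $\alpha$ on the space of all functions of finite weighted sup-norm, with fixed points $J^*$ and $J_\mu$. If $F$ is one of these operators and $J\le\tilde J+cv$ with $c\ge0$, then $FJ\le F(\tilde J+cv)\le F\tilde J+\alpha cv$, which is Eq.~\eqref{eq:contr}. The proofs of Section~\ref{sec:algo} then apply on that space, with the statements about properness omitted.

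As in \cite{WLH26}, countability of the innovation is what allows arbitrary functions as policies. We used this freedom when choosing $\mu^*(x)$ separately at each state. For Gaussian innovations the choice would have to be measurable, and we have not treated that case.

\end{document}
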